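\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Integrality Gaps for Signed Trees and Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange characterized by forbidden minors when the cycle relaxation of correlation clustering is tight, provided that the positive edges form a tree or a circuit.
We strengthen both theorems to sharp statements about the integrality gap.
For positive circuits we determine the gap of every signed graph.
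It is attained by a minor from an explicit list, and its possible values are $1$, the numbers $1+1/k$ for odd $k\ge5$, the sporadic value $16/13$, and the numbers $3p/(2p+1)$ for $p\ge3$.
For positive trees we define a local parameter $\kappa$, a fractional version of the size of a smallest forbidden minor.
Whenever $\kappa\ge3$, the gap lies between $1+1/\kappa$ and $1+1/(\kappa-2)$, and both bounds are best possible for every odd integer $\kappa\ge3$.
Lange's theorems are the case of gap one.
\end{abstract}

\section{Introduction}

A linear programming (LP) relaxation that fails to be tight may still be very accurate.
If tightness is characterized by a list of forbidden minors, one would therefore like to know how much damage each obstruction does.
Can many obstructions that are individually almost harmless add up to a large integrality gap?
We study this question for the cycle relaxation of correlation clustering.

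In correlation clustering one partitions the vertices of a signed graph so as to minimize the weight of the positive edges between clusters plus the weight of the negative edges inside clusters \citep{Bansal2004}.
\citet{Lange2020} calls a signed graph \emph{flow-partitionable} if the cycle relaxation is tight for all weights.
His main results concern two classes.
If the positive subgraph is a tree, the forbidden strong minors are the odd flow-stars.
If it is a circuit, they are the odd flow-circuits with at least five vertices.
These results give no upper bound on the gap once a forbidden minor is present.

For positive circuits we determine the gap exactly (Theorem~\ref{thm:circuits}).
Besides the odd flow-circuits, just one further infinite family and one graph on $13$ vertices matter.
This gives, for every $\alpha\ge1$, a forbidden minor characterization of the instances with gap at most $\alpha$.

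For positive trees the optimization problem contains vertex cover, and the general bound on the gap is $2$.
We attach a local graph to each vertex of the tree and let $\varphi\ge2$ be the largest of their fractional chromatic numbers.
For $\varphi\le3$ we prove that the gap lies between $2-2/\varphi$ and $2/(4-\varphi)$ (Theorem~\ref{thm:trees}).
In other words, if no single vertex causes a gap above $1+\varepsilon$, where $\varepsilon\le1/3$, then the whole tree has gap at most $1+\varepsilon/(1-2\varepsilon)$, whatever its depth and degrees.
We also find the exact worst-case gap for every prescribed family of local graphs (Theorem~\ref{thm:sharp}).

Section~\ref{sec:gap} defines the gap, Section~\ref{sec:colorings} develops the tools from fractional coloring, and Section~\ref{sec:results} states the results.
All proofs are given in the Appendix.

\section{Related Work}

\citet{Chopra1994} showed that the cycle relaxation is tight on series-parallel graphs.
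Strong minors were used by \citet{Cornaz2011} to study min-max relations between multicuts and integer multiflows.
Our starting point is \citet[Corollary~2 and Theorem~3]{Lange2020}.
His proofs rest on balanced matrices and on Lehman's theorem, neither of which we need.

Correlation clustering is equivalent to minimum multicut \citep{Demaine2006}.
For multicut in trees the gap is at most $2$ \citep{Garg1997}.
This remains true if terminal pairs may be left connected at a penalty \citep{Golovin2006,Levin2006}, which is the case of a positive tree.
Ideal families of paths in a tree were characterized by \citet{Apollonio2009}.
The closest quantitative result is due to \citet{Singh2019}: the vertex cover LP of a graph $H$ with at least one edge has gap exactly $2-2/\chi_f(H)$.
This is multicut in a star.
Our lower bound for trees is Singh's.
Our upper bound combines his use of a random independent set with the familiar device of cutting a rooted tree at randomly shifted depths.
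The new difficulty is to make the choices at different vertices agree without a loss that grows with the depth.
For this we adapt the homomorphism between Kneser graphs found by \citet{Stahl1976}.
Related questions on extending fractional precolorings are treated by \citet{Heuvel2014}.

Multicut in circuits is solvable in polynomial time \citep{Bentz2009}.
The idea of fixing the sum of the variables of a circular covering problem to an integer goes back to \citet{Bartholdi1980}.
The role of circulant minors in such problems is analyzed by \citet{Bianchi2017}.
Lemmas~\ref{lem:circle} and~\ref{lem:vertices} carry these ideas over to signed graphs.
The graphs in our list support known inequalities for clique partitioning, the chorded cycle inequalities of \citet{Muller2002}.
Their facial properties were established by \citet{Andres2023} in the half-chorded case and by \citet{Irmai2024} in general.
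Facets of the multicut dominant supported on trees and circuits are given by \citet{Chimani2021}.
To our knowledge, the gap of an arbitrary signed graph with a positive circuit has not been determined before.

\section{Correlation Clustering and the Integrality Gap}
\label{sec:gap}

Let $G=(V,E^+,E^-)$ be a finite signed graph without loops.
Write $E=E^+\cup E^-$ and $G^+=(V,E^+)$, and put $x(A)=\sum_{e\in A}x_e$.
A \emph{flow} is a circuit with exactly one negative edge, and a \emph{cover} is a set of edges that meets every flow.
The errors of a clustering form a cover.
Conversely, a cover $B$ contains all errors of the clustering into the components of $G^+-B$.
Weighted correlation clustering and its cycle relaxation thus minimize a nonnegative linear function over
\begin{align*}
\QQ(G)&=\conv\{\mathbf 1_B\mid B\text{ is a cover}\}+\R^E_{\ge0}\qquad\text{and}\\
\PP(G)&=\{x\in\R^E_{\ge0}\mid x(C)\ge1\text{ for every flow }C\},
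\end{align*}
respectively.

\begin{defn}[Integrality Gap]
The \emph{gap} $\gamma(G)$ is the least $\alpha\ge1$ such that $\alpha x\in\QQ(G)$ for all $x\in\PP(G)$.
\end{defn}

By separation, $\gamma(G)$ is the least $\alpha\ge1$ such that, for all nonnegative weights, the optimal clustering costs at most $\alpha$ times the LP value \citep{Goemans1995}.
In particular, $G$ is flow-partitionable if and only if $\gamma(G)=1$.
We use the definition in probabilistic form: $\alpha x\in\QQ(G)$ holds if and only if there is a random cover $B$ with
\begin{equation}\label{eq:random}
\Pr(e\in B)\le\alpha x_e\qquad\text{for all }e\in E.
\end{equation}

A \emph{strong minor} arises by deleting edges, contracting positive edges and discarding isolated vertices.
Edges that would become loops are deleted first.

\begin{lem}\label{lem:minor}
If $G'$ is a strong minor of $G$, then $\gamma(G')\le\gamma(G)$.
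\end{lem}

\section{Fractional Colorings and Local Graphs}
\label{sec:colorings}

This section concerns unsigned auxiliary graphs, whose vertices we call \emph{nodes}.

\subsection{Colorings and Folds}

We recall the following facts about the fractional chromatic number $\chi_f$ \citep{Scheinerman1997}.
We have $\chi_f(H)\le c$ if and only if some random independent set contains every node with probability at least $1/c$.
For rational $c$, this holds if and only if, for some $t$, the nodes can be assigned $t$-subsets of a palette of $ct$ colors such that adjacent nodes get disjoint sets.
A homomorphism from $H$ to $H'$ implies $\chi_f(H)\le\chi_f(H')$, and the odd cycle $C_k$ has $\chi_f(C_k)=2k/(k-1)$.
We put
\[
\varphi(H)=\max\{2,\chi_f(H)\},
\]
with $\varphi(H)=\infty$ if $H$ has a loop, and we read $1/\infty$ as $0$.

The first lemma converts a coloring into a family of random radii.

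\begin{lem}\label{lem:coupling}
Let $\varphi(H)\le c\le\infty$ and $\alpha=2-2/c$.
There are random variables $U_h$, one for each node $h$ of $H$, such that every $U_h$ is uniform on $(0,1)$ and $U_h+U_{h'}\le\alpha$ for every edge $hh'$.
\end{lem}

We shall need colorings in which all neighbors of one node are treated alike.

\begin{defn}[Fold]
Let $h$ be a node of a simple graph $H$.
The \emph{fold} $H^h$ is obtained by identifying all neighbors of $h$ to one node, the \emph{folded node}.
An edge between two neighbors of $h$ becomes a loop.
If $h$ is isolated, then $H^h=H$.
\end{defn}

\begin{ex}\label{ex:cycle}
For odd $k\ge5$, a fold of $C_k$ is $C_{k-2}$ with a pendant node.
A fold of $C_3$ has a loop.
\end{ex}

\begin{lem}\label{lem:fold}
Let $h$ be a node of a simple graph $H$ and let $\varphi=\varphi(H)$.
\begin{enumerate}[(i)]
\item If $\varphi<3$, then $\varphi(H^h)\le(4-\varphi)/(3-\varphi)$.
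\item If $H$ is triangle-free, then $\varphi(H^h)\le\varphi+1$.
\end{enumerate}
\end{lem}

\subsection{The Local Graphs}

Suppose that $G^+$ is a tree.
Then every negative edge lies in exactly one flow.

\begin{defn}[Local Graph]
The nodes of the \emph{local graph} $H_v$ of a vertex $v$ are the positive edges at $v$.
Two of them are adjacent if some flow contains both.
We set
\[
\varphi(G)=\max_{v\in V}\varphi(H_v),\qquad
\kappa(G)=\frac{\varphi(G)}{\varphi(G)-2}\in(1,\infty].
\]
\end{defn}

The \emph{flow-star} $S_k$ consists of a positive star with $k\ge3$ leaves and a negative circuit through the leaves.
A cycle of length $k$ in $H_v$ yields $S_k$ as a strong minor, by contracting the positive edges not incident to $v$.
For odd $k$ we have $\kappa(S_k)=k$, so $\kappa$ is a fractional version of the size of a smallest odd flow-star.

\section{Integrality Gaps of Flow Clutters}
\label{sec:results}

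\subsection{Positive Trees}

The local graphs bound the gap from below, and their folds bound it from above.

\begin{thm}\label{thm:rounding}
Let $G^+$ be a tree with an arbitrary root $o$.
For $v\ne o$, let $e(v)$ be the edge from $v$ to its parent, and put
\[
\hat\varphi=\max\Big\{\varphi(H_o),\ \max_{v\ne o}\varphi\big(H_v^{e(v)}\big)\Big\}.
\]
Then $2-2/\varphi(G)\le\gamma(G)\le2-2/\hat\varphi$.
\end{thm}

If $G^+$ is a star rooted at its center, then the two bounds coincide.
In general, Lemma~\ref{lem:fold} shows that they are close.

\begin{thm}\label{thm:trees}
Let $G^+$ be a tree, $\varphi=\varphi(G)$ and $\kappa=\kappa(G)$.
\begin{enumerate}[(i)]
\item If $\kappa\ge3$, or equivalently $\varphi\le3$, then
\[
1+\frac1\kappa\ \le\ \gamma(G)\ \le\ 1+\frac1{\kappa-2}.
\]
\item If all local graphs are triangle-free, in particular if $G$ has no strong minor $S_3$, then
\[
2-\frac2\varphi\ \le\ \gamma(G)\ \le\ 2-\frac2{\varphi+1}.
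\]
\end{enumerate}
\end{thm}

If $G$ has no odd flow-star strong minor, then all local graphs are bipartite, so $\kappa=\infty$ and $\gamma(G)=1$.
Since $\gamma(S_k)=1+1/k$ for odd $k$, we recover Lange's characterization for trees.

Folds cannot be avoided in Theorem~\ref{thm:rounding}, as they describe the worst case exactly.

\begin{thm}\label{thm:sharp}
Let $\mathcal H$ be a nonempty family of simple graphs, each with at least one edge.
Consider all $G$ such that $G^+$ is a tree and every local graph is isomorphic to a subgraph of a member of $\mathcal H$.
The supremum of $\gamma(G)$ over these signed graphs equals
\[
\sup\Big\{2-\frac2{\varphi(H^h)}\ \Big|\ H\in\mathcal H,\ h\in V(H)\Big\}.
\]
Moreover, for every odd $k\ge3$, the gaps of the signed graphs with a positive tree and $\kappa(G)=k$ have minimum $1+1/k$ and supremum $1+1/(k-2)$.
\end{thm}

For planar graphs and for bounded degrees, the gap can be bounded in terms of Lange's minors alone.

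\begin{cor}\label{cor:planar}
Let $G^+$ be a tree of maximum degree $\Delta$.
Suppose that $k$ is the least odd number such that $S_k$ is a strong minor of $G$.
Then $\gamma(G)\ge1+1/k$, and the following hold.
\begin{enumerate}[(i)]
\item If $G$ is planar, then $\gamma(G)\le1+1/(k-2)$.
\item If $\beta=\Delta^{2/(k-1)}\le2$, then $\gamma(G)\le2/(3-\beta)$.
\end{enumerate}
\end{cor}

\subsection{Positive Circuits}

Now let $G^+$ be a circuit.
The ends of a negative edge divide $G^+$ into two paths, which we call its \emph{arcs}.
The flows are the negative edges together with one of their arcs.
We first identify the points of $\PP(G)$ that can be rounded without loss because of their total length.

\begin{lem}\label{lem:circle}
Let $x\in\PP(G)$.
If $x(E^+)\le2$ or $x(E^+)\in\Z$, then $x\in\QQ(G)$.
\end{lem}

\begin{defn}[Chorded Circuit]
Let $n$ and $q$ be coprime, with $q\ge2$ and $n>2q$.
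The \emph{chorded circuit} $C(n,q)$ has vertex set $\Z_n$, positive edges $\{i,i+1\}$ and negative edges $\{i,i+q\}$.
Its \emph{ratio} is
\[
\rho(n,q)=\frac{\lceil n/q\rceil}{n/q}.
\]
\end{defn}

Lange's non-ideal odd flow-circuits are the graphs $C(k,2)$.
The chorded circuits account for all fractional vertices.

\begin{lem}\label{lem:vertices}
Let $x$ be a fractional vertex of $\PP(G)$.
Then $G$ has a strong minor $C(n,q)$ such that $x$ equals $1/q$ on $n$ positive edges and $0$ on the other positive edges.
Moreover, $qx$ is integral.
\end{lem}

\begin{lem}\label{lem:formula}
The gap $\gamma(G)$ is the largest ratio of a chorded circuit that is a strong minor of $G$, and it is $1$ if there is none.
\end{lem}

Most chorded circuits are redundant in this formula, because they contain another one whose ratio is at least as large.

\begin{lem}\label{lem:window}
If $p\ge2$ and $q\ge2p-1$, then $C(2p+1,p)$ is a strong minor of every chorded circuit $C(n,q)$.
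\end{lem}

What remains is the following list.

\begin{thm}\label{thm:circuits}
The following signed graphs have the stated gaps.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
\text{graph}&C(k,2),\ k\ge5\text{ odd}&C(13,4)&C(2p+1,p),\ p\ge3\\\hline
\text{gap}&1+1/k&16/13&3p/(2p+1)
\end{array}
\]
If $G^+$ is a circuit, then $\gamma(G)$ is the largest gap of a listed graph that is a strong minor of $G$, and $\gamma(G)=1$ if there is none.
\end{thm}

Thus, for every $\alpha\ge1$, we have $\gamma(G)\le\alpha$ if and only if no listed graph of gap above $\alpha$ is a strong minor of $G$.
The case $\alpha=1$ is Lange's characterization for circuits.
In increasing order, the possible gaps are
\[
1<\dots<\frac{10}9<\frac87<\frac65<\frac{16}{13}<\frac97<\frac43<\frac{15}{11}<\cdots,
\]
and their supremum $3/2$ is not attained.

\begin{cor}\label{cor:half}
Let $G^+$ be a circuit and suppose that $C(5,2)$ is not a strong minor of $G$.
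Then $\PP(G)$ is half-integral.
If $G$ is not flow-partitionable, then $\gamma(G)=1+1/k$ for the least $k$ such that $C(k,2)$ is a strong minor of $G$.
\end{cor}

\subsection{Discussion}

The two classes behave differently in two respects.

i. For circuits, the absence of small forbidden minors forces a gap close to $1$, by Corollary~\ref{cor:half}.
For trees this is false.
There are graphs with arbitrarily large girth and fractional chromatic number \citep{Erdos1959}.
Placing one of them as the negative graph on the leaves of a positive star gives a gap close to $2$ without any small odd flow-star.
This is why Theorem~\ref{thm:trees} uses $\kappa$ and why Corollary~\ref{cor:planar} needs additional hypotheses.

ii. For circuits, the gap is caused by a single obstruction.
In a tree, obstructions at different vertices reinforce each other.
The effect is of order $\kappa^{-2}$ for large $\kappa$, and it keeps the gap away from $2$ for every fixed $\kappa>3$.
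At $\kappa=3$, however, Theorem~\ref{thm:sharp} shows that local gaps of $4/3$ can combine to a gap arbitrarily close to $2$.

\section{Conclusion and Future Work}

We determined the integrality gap of every signed graph with a positive circuit, and we gave sharp bounds in terms of the local graphs when the positive subgraph is a tree.
By Lemma~\ref{lem:minor}, our lower bounds apply to the strong minors of arbitrary signed graphs, but our upper bounds are confined to these two classes.
Two questions seem natural.
First, suppose that $G^+$ is a tree and $G$ has no strong minor $S_3$.
Is $\gamma(G)$ attained by a strong minor whose positive subgraph is a star?
Second, does every signed graph without an odd flow-star strong minor have gap below $3/2$?
By Theorem~\ref{thm:circuits}, no smaller constant is possible.

\appendix

\section{Proofs}

Throughout, events of probability zero are ignored, and $[n]=\{1,\dots,n\}$.

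\subsection{Section~\ref{sec:gap}}

\paragraph{Lemma~\ref{lem:minor}}

\begin{proof}
It suffices to treat the deletion of an edge $e$ and the contraction of a positive edge $e$ without parallel edges.
Extend $x'\in\PP(G')$ to a vector $x$ by $x_e=1$ in the first case and $x_e=0$ in the second.
Then $x\in\PP(G)$.
This is clear for deletion.
For contraction it holds because $C\setminus\{e\}$ contains a flow of $G'$ whenever $C$ is a flow of $G$.

Let $B$ be a random cover of $G$ that satisfies \eqref{eq:random} with $\alpha=\gamma(G)$.
In the first case, every flow of $G'$ is a flow of $G$.
In the second case, $e\notin B$, and for every flow $C'$ of $G'$ either $C'$ or $C'\cup\{e\}$ is a flow of $G$.
Hence $B\setminus\{e\}$ is a cover of $G'$, and $\gamma(G)x'\in\QQ(G')$.
\end{proof}

\subsection{Section~\ref{sec:colorings}}

\paragraph{Lemma~\ref{lem:coupling}}

\begin{proof}
Put $a=1/c=1-\alpha/2$, so that $a\le1/2\le\alpha/2$.
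Take a random independent set $I$ that contains every node with probability exactly $a$.
Exactness is achieved by discarding nodes at random, and $I=\emptyset$ if $c=\infty$.
Let $\theta$ be uniform on $(0,1)$ and independent of $I$, and define
\[
U_h=\begin{cases}\alpha/2+a\theta&\text{if }h\in I,\\(\alpha/2)(1-\theta)&\text{if }h\notin I.\end{cases}
\]
With probability $a$, the variable $U_h$ is uniform on $(\alpha/2,1)$, an interval of length $a$.
Otherwise it is uniform on $(0,\alpha/2)$.
Hence it is uniform on $(0,1)$.
If no end of an edge $hh'$ lies in $I$, then $U_h+U_{h'}\le\alpha$.
Otherwise exactly one does, and $U_h+U_{h'}=\alpha+(a-\alpha/2)\theta\le\alpha$.
\end{proof}

\paragraph{Lemma~\ref{lem:fold}}

\begin{proof}
We may assume that $h$ is not isolated.
Choose $t$-subsets $S(u)$ of a palette of $\varphi t=2t+r$ colors such that adjacent nodes get disjoint sets.
For (ii), the fold has no loop, and it suffices to give $t$ new colors to the folded node.

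For (i), we have $0\le r<t$.
We use the map of \citet{Stahl1976}, applied to sets of varying size.
For $n\ge2$ and a proper subset $S$ of $[n]$, define $\sigma_n(S)\subseteq[n-2]$ by
\[
\sigma_n(S)=\begin{cases}
\emptyset&\text{if }S=\emptyset,\\
(S\setminus\{n-1,n\})\cup\{\max([n]\setminus S)\}&\text{if }n-1,n\in S,\\
S\setminus\{\max S\}&\text{otherwise.}
\end{cases}
\]
This map decreases the size of a nonempty set by one.
It also preserves disjointness.
Indeed, of two disjoint sets at most one, say $S$, gains an element.
That element is $\max([n]\setminus S)$.
If it lies in the other set, then it is the largest element of that set and is removed from it.

Identify the colors outside $S(h)$ with $[t+r]$.
Apply the $r$ maps $\sigma_{t+r},\sigma_{t+r-2},\dots,\sigma_{t-r+2}$ successively to $S(u)\setminus S(h)$, and call the result $T(u)\subseteq[t-r]$.
This is well defined, since after $j<r$ steps the set has at most $t-j<t+r-2j$ elements.

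Now assign to $u$ the set $(S(u)\cap S(h))\cup T(u)$.
Every node has lost at most $r$ colors, adjacent nodes still have disjoint sets, and $2t-r$ colors are in use.
If $u$ is a neighbor of $h$, then $S(u)\cap S(h)=\emptyset$ and $|T(u)|=t-r$, so its new set is exactly $[t-r]$.
All neighbors of $h$ therefore get the same set, and we have colored $H^h$.
Since $r/t=\varphi-2$, this gives
\[
\varphi(H^h)\le\frac{2t-r}{t-r}=\frac{4-\varphi}{3-\varphi}.\qedhere
\]
\end{proof}

\subsection{Section~\ref{sec:results}}

\paragraph{Theorem~\ref{thm:rounding}}

\begin{proof}
\emph{Lower bound.}
Fix a vertex $v$.
Let $x$ be $1/2$ on the positive edges at $v$ and $0$ on all other positive edges.
For a negative edge $f$, let $x_f=0$ if its flow contains two positive edges at $v$, and $x_f=1$ otherwise.
Then $x\in\PP(G)$.
Take a random cover $B$ that satisfies \eqref{eq:random} with $\alpha=\gamma(G)$.
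It contains no edge on which $x$ vanishes, so the nodes of $H_v$ outside $B$ form an independent set.
Every node lies in this set with probability at least $1-\gamma(G)/2$.
Hence $1-\gamma(G)/2\le1/\chi_f(H_v)$.
Together with $\gamma(G)\ge1$, this proves the lower bound.

\emph{Upper bound.}
Let $x\in\PP(G)$ and $\alpha=2-2/\hat\varphi$.
Working downward from the root, we assign to each positive edge $e$ a random variable $U_e$ that is uniform on $(0,1)$.
For the edges at $o$, apply Lemma~\ref{lem:coupling} to $H_o$ with $c=\hat\varphi$.

Now let $v\ne o$ and $e=e(v)$, and suppose that $U_e$ has been defined.
Let $R_e$ be the fractional part of $U_e-\alpha x_e$, which is again uniform.
Consider the family given by Lemma~\ref{lem:coupling} for $H_v^e$ and $c=\hat\varphi$.
Sample it from its conditional distribution given that the variable of the folded node equals $R_e$.
If $e$ is isolated in $H_v$, sample it without conditioning.
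Since $R_e$ is uniform, the resulting family has the distribution described in the lemma.
Give each edge from $v$ to a child the variable of its image in $H_v^e$.
The variable of the node $e$ is not used.
The construction has two properties.
\begin{enumerate}[(a)]
\item If two edges $g,g'$ from a vertex $v$ to its children lie in a common flow, then $U_g+U_{g'}\le\alpha$.
\item If an edge $g$ from $v$ to a child lies in a common flow with $e(v)$, then $U_g=R_{e(v)}$.
\end{enumerate}
In (a), the images of $g$ and $g'$ may coincide, but then the fold has a loop and $\alpha=2$.

Let $B^+=\{e\in E^+\mid U_e\le\alpha x_e\}$.
Let $B$ consist of $B^+$ and all negative edges whose flow misses $B^+$.
Then $B$ is a cover, and \eqref{eq:random} holds for positive edges.

Consider a descending path $A$ with edges $e_1,\dots,e_j$ that is contained in a flow, and suppose that $A$ misses $B^+$.
Then $R_{e_i}=U_{e_i}-\alpha x_{e_i}>0$ for all $i$, and $U_{e_{i+1}}=R_{e_i}$ by (b).
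Consequently,
\begin{equation}\label{eq:leg}
U_{e_1}>\alpha x(A).
\end{equation}

Finally, let $f$ be a negative edge and $A$ the positive path of its flow, so that $x_f\ge\max\{0,1-x(A)\}$.
If $A$ is a descending path, then \eqref{eq:leg} gives
\[
\Pr(f\in B)\le\max\{0,1-\alpha x(A)\}\le x_f.
\]
Otherwise $A$ consists of two descending paths $A_1,A_2$ that start at the same vertex, with first edges $g_1,g_2$.
By \eqref{eq:leg} and (a), the event $f\in B$ implies
\[
\alpha x(A_1)<U_{g_1}\le\alpha-U_{g_2}<\alpha-\alpha x(A_2).
\]
As $U_{g_1}$ is uniform, this has probability at most $\alpha\max\{0,1-x(A)\}\le\alpha x_f$.
Thus \eqref{eq:random} holds for all edges.
\end{proof}

\paragraph{Theorem~\ref{thm:trees}}

\begin{proof}
Both lower bounds are that of Theorem~\ref{thm:rounding}, since $2-2/\varphi=1+1/\kappa$.
If $\varphi=3$, the upper bound in (i) is $2$, and it follows from Theorem~\ref{thm:rounding}.
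Let $\varphi<3$.
The function $c\mapsto(4-c)/(3-c)$ is increasing on $[2,3)$ and is at least $c$ there.
So Lemma~\ref{lem:fold}(i) gives $\hat\varphi\le(4-\varphi)/(3-\varphi)$, and therefore
\[
\gamma(G)\le2-\frac{2(3-\varphi)}{4-\varphi}=\frac2{4-\varphi}=1+\frac1{\kappa-2}.
\]
In (ii), Lemma~\ref{lem:fold}(ii) gives $\hat\varphi\le\varphi+1$.
\end{proof}

\paragraph{Theorem~\ref{thm:sharp}}

\begin{proof}
If $H'$ is a subgraph of $H$ that contains $h$, then both $H'$ and its fold at $h$ have a homomorphism to $H^h$.
The upper bound on the supremum thus follows from Theorem~\ref{thm:rounding}.

For the lower bound, fix $H\in\mathcal H$ and a node $h$ with neighborhood $N$.
We may assume $N\ne\emptyset$, because $H$ has a homomorphism to each of its folds.
For $D\ge2$ we construct a signed graph $G_D$.

Call a word over the alphabet $V(H)\setminus\{h\}$ \emph{inner} if it has fewer than $D$ letters and all of them lie in $N$.
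The vertices of $G_D$ are the inner words and their extensions by one letter.
Each inner word $v$ is joined by positive edges to all its extensions $vu$.
This is a tree rooted at the empty word, and we call the words that are not inner its leaves.
Define $\Lambda(v)=\{v\}$ for a leaf $v$, and
\[
\Lambda(v)=\bigcup_{u\in N}\Lambda(vu)
\]
for an inner word $v$.
For every inner word $v$ and every edge $uu'$ of $H-h$, join each leaf in $\Lambda(vu)$ to each leaf in $\Lambda(vu')$ by a negative edge.

At an inner word $v$, identify the edge to $vu$ with $u$, and the edge to the parent, if there is one, with $h$.
A flow that enters $v$ from its parent continues to a child $vu$ with $u\in N$.
The flows with highest vertex $v$ give exactly the edges of $H-h$.
Hence every local graph of $G_D$ is a subgraph of $H$.

Let $x$ be $1/2$ on the positive edges at leaves and $0$ on all other edges.
Then $x\in\PP(G_D)$.
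Take a random cover $B$ that satisfies \eqref{eq:random} with $\alpha=\gamma(G_D)$, and put $a=1-\gamma(G_D)/2\le1/2$.
Let $I$ be the set of leaves whose positive edge is not in $B$.
No negative edge joins two members of $I$, and every leaf lies in $I$ with probability at least $a$.
Let $X_v$ be the event that $I$ meets $\Lambda(v)$.
Then $\Pr(X_v)\ge a$ for all $v$.
For an inner word $v$ we have
\[
X_v=\bigcup_{u\in N}X_{vu},\qquad X_{vu}\cap X_{vu'}=\emptyset\quad\text{for every edge }uu'\text{ of }H-h.
\]

Walk down from the root for $D$ steps, always moving from $v$ to a child $vu$ with $u\in N$ for which $\Pr(X_{vu})$ is least.
The probability drops by at most $1$ in total.
So at some inner word $v$ we have $\Pr(X_v\setminus X_{vu})\le1/D$ for all $u\in N$.
It follows that
\[
\Pr\Big(\bigcap_{u\in N}X_{vu}\Big)\ge b,\qquad\text{where } b=a-|N|/D.
\]

We claim that $b\le1/\varphi(H^h)$.
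To see this, assume $b>0$.
Then the events $X_{vu}$ with $u\in N$ intersect, so $N$ is independent in $H$.
Using additional randomness, choose an event $X\subseteq\bigcap_{u\in N}X_{vu}$ of probability exactly $b$.
Select the folded node if $X$ occurs, and select $h$ otherwise.
Select a node $u\notin N\cup\{h\}$ if $X_{vu}$ occurs.
The selected nodes are independent in $H^h$.
Each is selected with probability at least $b$, because $b\le1/2$.
This proves the claim, and thus
\[
\gamma(G_D)=2-2a\ge2-\frac2{\varphi(H^h)}-\frac{2|N|}D.
\]
Letting $D$ tend to infinity proves the first assertion.

Now let $H=C_k$ with $k$ odd.
The local graph at an inner word of length one is all of $C_k$, so $\kappa(G_D)=k$.
By Example~\ref{ex:cycle}, $2-2/\varphi(H^h)=1+1/(k-2)$.
On the other hand, $\kappa(S_k)=k$, and $\gamma(S_k)=1+1/k$ by Theorem~\ref{thm:rounding} with the center as root.
Together with Theorem~\ref{thm:trees}(i), this proves the second assertion.
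\end{proof}

\paragraph{Corollary~\ref{cor:planar}}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:minor} and $\gamma(S_k)=1+1/k$.
By the choice of $k$, no local graph has an odd cycle shorter than $k$.

(i) Contracting the components of $G^+-v$ shows that $H_v$, together with a new node adjacent to all of its nodes, is a minor of $G$.
So $H_v$ is outerplanar.
Every $2$-connected block of $H_v$ is then built from cycles by successively gluing along single edges.
Each of these cycles is even or has length at least $k$.
It therefore has a homomorphism to $C_k$ that extends any given homomorphism of one of its edges.
Hence $H_v$ has a homomorphism to $C_k$.
This gives $\kappa(G)\ge k$, and Theorem~\ref{thm:trees}(i) applies.

(ii) We show $\varphi(G)\le1+\beta$ by the layering argument of \citet{Monien1985}.
The claim then follows from $\gamma(G)\le2/(4-\varphi(G))$.
By LP duality it suffices to find, for any positive weights $w$ on the nodes of $H_v$, an independent set with a fraction of at least $1/(1+\beta)$ of the total weight.

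Put $j=(k-1)/2$ and let $h$ be a heaviest node.
Let $I_i$ be the set of nodes whose distance from $h$ is at most $i$ and has the parity of $i$.
For $i<j$, the set $I_i$ is independent and all its neighbors lie in $I_{i+1}$.
Since $w(I_j)\le\Delta\,w(I_0)=\beta^jw(I_0)$, some $i<j$ satisfies $w(I_{i+1})\le\beta w(I_i)$.
Select $I_i$, delete $I_i\cup I_{i+1}$, and repeat in the remaining graph.
\end{proof}

\paragraph{Lemma~\ref{lem:circle}}

\begin{proof}
Put $L=x(E^+)$.
If $L=0$, then $x\ge\mathbf 1_{E^-}$ and we are done.
Otherwise draw $G^+$ on a circle of circumference $L$, with each edge $e$ a half-open interval of length $x_e$.
We mark some points of the circle at random.
Let $B$ consist of the positive edges that contain a mark and the negative edges that have an arc without a mark.
This is a cover.
For a negative edge $f$, let $\delta_f\le L/2$ be the length of its shorter arc, so that $x_f\ge\max\{0,1-\delta_f\}$.

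If $L\le2$, then with probability $L/2$ mark a uniformly random pair of antipodal points, and otherwise mark nothing.
The expected number of marks in a positive edge $e$ is $x_e$.
The shorter arc of $f$ contains a mark with probability $\delta_f$, and in that case the other arc contains the other mark.
So $\Pr(f\in B)=1-\delta_f\le x_f$.

If $L>2$ is an integer, mark $L$ equally spaced points with a uniformly random offset.
Again the expected number of marks in $e$ is $x_e$.
The longer arc of $f$ has length above $1$ and always contains a mark.
The shorter arc contains none with probability $\max\{0,1-\delta_f\}\le x_f$.

In both cases \eqref{eq:random} holds with $\alpha=1$.
\end{proof}

In the remaining proofs we use the following description of minors.
A chorded circuit cannot be obtained from $G$ after deleting a positive edge, as no positive circuit would remain.
Hence $C(n,q)$ is a strong minor of $G$ if and only if there is a set $K$ of $n$ positive edges such that
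\begin{equation}\label{eq:trace}
\text{every set of $q$ cyclically consecutive edges of $K$ equals $A\cap K$ for some arc $A$.}
\end{equation}
Here $A$ may be either arc of a negative edge.
Since $n>2q$, different sets in \eqref{eq:trace} come from different negative edges.

\paragraph{Lemma~\ref{lem:vertices}}

\begin{proof}
A vertex of $\PP(G)$ that lies in $\QQ(G)$ is a vertex of $\QQ(G)$ and hence integral.
By Lemma~\ref{lem:circle}, $L=x(E^+)$ is therefore larger than $2$ and not an integer.
Draw $G^+$ on the circle $\R/L\Z$ as before.
For a negative edge $f$, let $A_f$ be a shorter arc and $\delta_f=x(A_f)$.
The other arc has length above $1$, so its flow inequality is slack.
Since $x$ is a vertex, $x_f=\max\{0,1-\delta_f\}$.

Let $K=\{e\in E^+\mid x_e>0\}$ and $n=|K|$.
The vertices of $G$ occupy exactly $n$ points of the circle.
Call the interval from $s$ to $s+1$ a \emph{link} if some negative edge joins a vertex at $s$ to a vertex at $s+1$.
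At most one link starts at each occupied point.

Suppose that $z\in\R^K$ sums to zero on every link.
Extend $z$ by $0$ on $E^+\setminus K$.
For a negative edge $f$, put $z_f=-z(A_f)$ if $\delta_f<1$, and $z_f=0$ otherwise.
Then $z$ vanishes wherever $x$ does, and $z(C)=0$ for every flow $C$ with $x(C)=1$.
Thus $x\pm\varepsilon z\in\PP(G)$ for small $\varepsilon>0$, which forces $z=0$.

Consequently there are exactly $n$ links, and their incidence vectors in $\R^K$ are linearly independent.
In particular, the rotation $s\mapsto s+1$ permutes the occupied points.
As it preserves their cyclic order, it advances each of them by the same number $q$ of positions.
So the links are precisely the sets of $q$ consecutive edges of $K$.
The equations stating that each link has length $1$ have a unique solution.
Hence $x=1/q$ on $K$ and $L=n/q$, which gives $q\ge2$ and $n>2q$.

If $d=\gcd(n,q)>1$, then a nonzero $z$ with period $d$ and sum zero over one period would sum to zero on every link.
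So $n$ and $q$ are coprime, and $C(n,q)$ is a strong minor by \eqref{eq:trace}.
Finally, every $\delta_f$, and thus every $x_f$, is a multiple of $1/q$.
\end{proof}

\paragraph{Lemma~\ref{lem:formula}}

\begin{proof}
Let $x$ be a fractional vertex of $\PP(G)$ and take $C(n,q)$ from Lemma~\ref{lem:vertices}.
The point $\rho(n,q)x$ lies in $\PP(G)$, and its entries on $E^+$ sum to the integer $\lceil n/q\rceil$.
By Lemma~\ref{lem:circle} it lies in $\QQ(G)$.
Integral vertices lie in $\QQ(G)$, and every point of $\PP(G)$ dominates a convex combination of vertices.
This proves the upper bound.

For the lower bound, consider the point of $\PP(C(n,q))$ that is $1/q$ on positive edges and $0$ on negative edges.
A random cover that satisfies \eqref{eq:random} for this point contains no negative edge.
It thus meets every set of $q$ consecutive positive edges, and has at least $\lceil n/q\rceil$ elements.
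Its expected size is at most $\alpha n/q$.
Hence $\gamma(C(n,q))\ge\rho(n,q)$, and Lemma~\ref{lem:minor} finishes the proof.
\end{proof}

\paragraph{Lemma~\ref{lem:window}}

\begin{proof}
Number the positive edges of $C(n,q)$ cyclically by $0,\dots,n-1$.
The sets $W_s=\{s,\dots,s+q-1\}$ and their complements are arcs.
Let $K=\{a_1<\dots<a_{2p+1}\}$, where
\[
a_j=2j-2,\qquad a_{p+1}=q,\qquad a_{p+1+j}=q+2j-1\qquad(1\le j\le p).
\]
These edges are distinct and lie in $\{0,\dots,2q\}$, because $2p-1\le q$.
Recall that $2q\le n-1$.
We have
\begin{align*}
W_0\cap K&=\{a_1,\dots,a_p\},\\
W_{2j-1}\cap K&=\{a_{j+1},\dots,a_{j+p}\}&&(1\le j\le p),\\
W_{q+1}\cap K&=\{a_{p+2},\dots,a_{2p+1}\},\\
K\setminus W_{2j}&=\{a_{p+2+j},\dots,a_{2p+1},a_1,\dots,a_j\}&&(1\le j\le p-1).
\end{align*}
These are all $2p+1$ sets of $p$ cyclically consecutive edges of $K$, so \eqref{eq:trace} holds for $C(2p+1,p)$.
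\end{proof}

\paragraph{Theorem~\ref{thm:circuits}}

\begin{proof}
The numbers in the table are the ratios of the listed graphs.
Every chorded circuit satisfies
\begin{equation}\label{eq:ratio}
\rho(n,q)\le1+\frac{q-1}n\le\frac{3q}{2q+1}.
\end{equation}

\emph{Step 1. Every chorded circuit $C(n,q)$ has a listed strong minor of ratio at least $\rho(n,q)$.}
Suppose that $C(n,q)$ is not listed itself.
Then $q\ge3$ and $n\ge2q+2$.
Put $p=\lceil q/2\rceil$.
By Lemma~\ref{lem:window}, the listed graph $C(2p+1,p)$ is a strong minor; for $p=2$ it is $C(5,2)$.
It remains to check that $\rho(n,q)\le3p/(2p+1)$.

If $n<3q$, then $\rho(n,q)\le3q/(2q+2)\le3p/(2p+1)$, because $q\le2p$.
If $n>3q$, then \eqref{eq:ratio} gives $\rho(n,q)\le4q/(3q+1)$.
This is at most $3p/(2p+1)$ provided that $p\ge4q/(q+3)$.
The latter holds for $q\in\{3,5,6\}$ by inspection, and for $q\ge7$ because $p\ge4$.
In the remaining case $q=4$, the number $n>12$ is odd and different from $13$.
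So $n\ge15$, and \eqref{eq:ratio} gives $\rho(n,4)\le6/5$, as required.

By Lemma~\ref{lem:formula} and Step~1, $\gamma(G)$ is the largest ratio of a listed strong minor of $G$, or $1$ if there is none.
To complete the proof we show that no listed graph has a listed strong minor of larger ratio.

\emph{Step 2. If $C(n',q')$ is a proper strong minor of $C(n,q)$, then $q'<q$.}
Let $K$ be the set of the $n'$ remaining positive edges.
Each of the $n'$ remaining negative edges has an arc with $q$ edges in $C(n,q)$, and this arc contains at least $q'$ edges of $K$.
So $q'\le q$.
If $q'=q$, then $K$ contains $n'=|K|$ different paths with $q\ge2$ edges.
This is only possible if $K$ is the whole circuit, and then the minor is not proper.

By Step~2 and \eqref{eq:ratio}, the gaps of $C(k,2)$ and $C(2p+1,p)$ equal their ratios.
For $C(13,4)$, the only listed graph with larger ratio and $q'<4$ is $C(7,3)$.

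\emph{Step 3. The graph $C(7,3)$ is not a strong minor of $C(13,4)$.}
Suppose that a set $K$ of seven edges satisfies \eqref{eq:trace} for $C(7,3)$.
Let $g_1,\dots,g_7\ge1$ be the cyclic differences between the positions of consecutive edges of $K$, with indices modulo $7$.
They sum to $13$.
Consider the three edges of $K$ that are separated by $g_i$ and $g_{i+1}$.
They are the intersection of $K$ with an arc of four edges or with an arc of nine edges.
In the second case, the other four edges of $K$ fill the complementary arc.
So for every $i$ one of the following holds:
\begin{align*}
(\mathrm A_i)\qquad&g_i+g_{i+1}\le3\quad\text{and}\quad g_{i-1}+g_i+g_{i+1}+g_{i+2}\ge5,\\
(\mathrm B_i)\qquad&g_{i+3}=g_{i+4}=g_{i+5}=1.
\end{align*}
The seven sums $g_i+g_{i+1}$ add up to $26>21$, so we may assume $g_1+g_2\ge4$.
Then $(\mathrm B_1)$ holds, that is, $g_4=g_5=g_6=1$.
Both $(\mathrm B_4)$ and $(\mathrm B_5)$ would give $g_1=g_2=1$.
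Hence $(\mathrm A_4)$ and $(\mathrm A_5)$ hold, which yields $g_3\ge2$ and $g_7\ge2$.
This rules out $(\mathrm B_7)$ and $(\mathrm B_2)$.
Now $(\mathrm A_7)$ and $(\mathrm A_2)$ give $g_1=g_2=1$, a contradiction.
\end{proof}

\paragraph{Corollary~\ref{cor:half}}

\begin{proof}
By Lemma~\ref{lem:window} with $p=2$, every chorded circuit that is a strong minor of $G$ has $q=2$.
The claims follow from Lemmas~\ref{lem:vertices} and~\ref{lem:formula}.
\end{proof}

\end{document}
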